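# Worst-Case Limits of Learning Service Slowdown from Independent Snapshots in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Mendelson showed that one slow server among $K$ can be found from $O(K^2\log K)$ independent stationary snapshots of the queue lengths. Their guarantee holds in heavy traffic, for exponential servers, under every symmetric, maximally stable policy that routes on the current queue lengths. We determine how far it can be improved. For $K\ge4$ and any finite family of service-rate vectors, we construct such a policy under which a heavy-traffic snapshot can be simulated, to any prescribed accuracy, from the server labels of a random number of departures. The mean number is at most $1+2/K$ if no server holds more than half of the capacity. Conversely, every policy in the class reveals one such label per snapshot. For a fixed slowdown factor $\alpha$, with the heavy-traffic limit taken before $K\to\infty$, it follows that the worst-case sample size is $(1+o(1))K\log K/(1-\alpha+\alpha\log\alpha)$. A threshold on the potential action statistic attains this, including the constant.

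*Keywords: slowdown detection, potential action, load balancing, comparison of experiments, minimax lower bound.*

## 1. Introduction

A dispatcher that balances load also removes evidence of which servers are slow. Kuang and Mendelson (2024) call this *adaptive information erasure*, and they show that one piece of evidence always survives. A stable dispatcher in heavy traffic must give each server work in proportion to its speed. An observer can therefore compute, from each snapshot of the queues, where the next job would have gone, and look for a server that is chosen too rarely.

Their Theorem 2 concerns this *potential action* statistic. With $K$ servers, slowdown factor $\alpha$ and $N$ independent snapshots, it bounds the heavy-traffic error probability by

$$K\exp\left(-\frac{(1-\alpha)^2N}{32K^2}\right)$$

under every symmetric, maximally stable policy.

A potential action amounts to one server label, whereas a snapshot contains $K$ queue lengths. There is good reason to expect the full snapshot to say much more. The policies in question have no memory, so they can withhold work from a slow server only if the current queue lengths tell them to. Under the usual policies this signal is carried by the server's own queue, which the observer sees in every snapshot.

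We show that the expectation is false in the worst case. A symmetric dispatcher without memory can erase essentially everything except its next action.

### 1.1. Preview of Main Results

All results concern independent stationary snapshots in heavy traffic. Normalize the service rates to a probability vector $p$. When all servers are busy, the label of the next server to complete a job is a draw from $p$. A sampled potential action has the same law in the limit, so a snapshot is always worth at least one departure.

Theorem 1 is a near converse. For $K\ge4$ and any finite family of rate vectors, there is a symmetric, maximally stable policy under which the whole snapshot can be simulated, up to an arbitrarily small error, from a sequence of departures of mean length

$$1+\frac1K\sum_i\frac{p_i}{1-p_i}.$$

The family may involve any number of slow servers and any slowdown factors. Worst-case inference about service rates thus reduces to inference about a distribution on $K$ symbols (Corollary 1).

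For a single slow server we obtain two sharp consequences.

- As $K\to\infty$ with $\alpha$ fixed, the worst-case reliability jumps from $0$ to $1$ at $N=K\log K/(1-\alpha+\alpha\log\alpha)$. Potential actions attain this threshold (Theorem 2).
- For fixed $K\ge4$, the worst-case error exponent for locating the slow server is $(1-\sqrt\alpha)^2/K$, up to a factor $1+O(1/K)$ (Theorem 3).

So the $K^2$ in the bound above can be replaced by $K$, and by nothing smaller. The improvement itself needs only a sharper concentration inequality. Our contribution is the lower bound, which holds for every statistic and decision rule, even when the observer knows the policy.

### 1.2. Literature Review

**Learning in Queueing Systems.** The model, the potential action statistic and the rate conservation argument behind it are due to Kuang and Mendelson (2024), the closest earlier work. Their negative result concerns relative threshold rules applied to marginal statistics, and does not limit other procedures. Asanjarani et al. (2021) survey estimation in queues. Gamarnik et al. (2020) prove delay lower bounds for symmetric dispatchers with limited memory and communication. We know of no published lower bound for arbitrary procedures in the present model.

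**Control That Limits Inference.** Karabag et al. (2018) design policies for Markov decision processes whose transition probabilities are hard to estimate. Russo and Proutiere (2021) design policies that conceal an abrupt change. Their observers watch transitions or trajectories. Here one symmetric state-feedback rule must serve all hypotheses, stabilize an infinite state space, and conceal the hypothesis in its stationary law.

**Methods.** Comparing experiments by simulation follows Blackwell (1953) and Le Cam (1964). Our random offset is a version of the one-time pad (Shannon 1949). Replacing a history-dependent control by a memoryless one with the same occupation measure goes back to Derman and Strauch (1966); see also Altman (1999). The drift estimates follow Hajek (1982) and Eryilmaz and Srikant (2012).

## 2. The System Model

**System Primitives.** There are $K$ parallel exponential servers. Time is scaled so that their rates $p_1,\dots,p_K>0$ sum to one. Jobs arrive in a Poisson stream of rate $\rho<1$.

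**Congestion Control Policy.** A policy $R$ sends a job that finds queue lengths $q$ to server $i$ with probability $R_i(q)$. It uses no other state and is not told $p$ or $\rho$. Permutations act by $(\sigma q)_{\sigma(i)}=q_i$, and $R$ is *symmetric* if $R(\sigma q)=\sigma R(q)$. It is *maximally stable* if, for all $p$ and all $\rho<1$, the queue length process is positive recurrent with a unique stationary law $\pi_{p,\rho}$. Let $\mathcal R_K$ be the class of symmetric, maximally stable policies. It contains join-the-shortest-queue (JSQ) with random tie-breaking.

**Data Collection.** The observer receives independent samples $Q^1,\dots,Q^N$ from $\pi_{p,\rho}$. The potential action statistic is $h=N^{-1}\sum_nR(Q^n)$. A *procedure* is any randomized function of the samples, and may depend on $R$ and $\rho$.

We write $d$ for total variation distance, and $m\Gamma$ for the image of a measure $m$ under a Markov kernel $\Gamma$.

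## 3. Limits of Congestion Data: Independent Samples Analysis

We first record what no policy can erase. This is the argument of Lemma 1 in Kuang and Mendelson (2024), applied to general rates.

**Proposition 1.** *Under any maximally stable policy, $\mathbb E R_i(Q)\le p_i/\rho$ for all $i$. Hence a label drawn from $R(Q)$ has a law within distance $(1-\rho)/\rho$ of $p$.*

To describe what can be erased, consider the following experiment.

**Definition 1 (Departure Experiment).** Choose a server $V$ uniformly at random. Draw independent labels from $p$ until one differs from $V$. Let $J$ be that label, and let $D$ be the number of earlier draws. The law of $(V,D,J)$ is

$$G_p(i,k,j)=\frac{p_i^k\,p_j}{K},\qquad k\ge0,\ j\ne i.$$

The next theorem is our main result. All proofs are in Appendix A.

**Theorem 1.** *Let $K\ge4$, let $\Theta$ be a finite set of positive probability vectors, and let $\varepsilon>0$. There are a policy $R\in\mathcal R_K$ and kernels $\Gamma_\rho$, not depending on $p$, such that*

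$$\limsup_{\rho\uparrow1}\ \max_{p\in\Theta}\ d(\pi_{p,\rho},\,G_p\Gamma_\rho)\le\varepsilon .$$

*The policy agrees with JSQ whenever $\max_iq_i-\min_iq_i$ exceeds a constant depending on $\Theta$ and $\varepsilon$.*

The construction rests on three ideas.

First, one queue serves as memory. The dispatcher keeps the longest queue filled to a multiple of a large integer. That multiple names a second server, which receives all remaining jobs. Occasionally the memory advances, at a rate inversely proportional to the speed of the named server. Every server then receives almost exactly its share of the work. In Definition 1, $V$ is the memory server, $D$ is its shortfall from the multiple, and $J$ is the named server.

Second, the queues still drift slightly, in a direction that depends on $p$. We hide this drift under a much larger random offset, which is renewed from time to time.

Third, a symmetric policy can address servers only by rank, and ranks normally reveal speeds. We correct this bias by rejection sampling.

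The second and third ideas require the queues to display $p$ openly, but only for a small fraction of the time.

Proposition 1 and Theorem 1 together bracket every finite decision problem. Fix $\Theta$, a finite decision space and a loss with values in $[0,1]$. Let $r_n$ be the minimax risk given $n$ independent draws from $p\in\Theta$. Let $W_N$ be the supremum, over $R\in\mathcal R_K$, of the $\limsup$ as $\rho\uparrow1$ of the minimax risk given $N$ snapshots.

**Corollary 1.** *Let $K\ge4$, and let $p^*$ be the largest coordinate occurring in $\Theta$. For all $N,m\ge1$,*

$$r_{N+m}-\frac{N}{mK(1-p^*)}\ \le\ W_N\ \le\ r_N .$$

## 4. Potential Action Statistic: Worst-Case Optimality

We return to the units of Kuang and Mendelson. Jobs arrive at rate $\lambda<\Lambda:=K-1+\alpha$, where $\alpha\in(0,1)$ is known. Under hypothesis $H_k$, server $k$ has rate $\alpha$ and the others have rate one. Under $H_0$ all rates are one. The *reliability* $p_+$ of a procedure is its smallest probability of naming the true hypothesis. For symmetric procedures this agrees with their definition. Put

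$$I(a)=1-a+a\log a .$$

**Theorem 2.** *Fix $\alpha,\delta\in(0,1)$ and let $K\to\infty$.*

1. *Suppose $N\ge(1+\delta)K\log K/I(\alpha)$. Choose $\beta\in(\alpha,1)$ with $(1+\delta)I(\beta)>I(\alpha)$. Report $H_k$ if $k$ is the only index with $h_k<\beta/K$, and report $H_0$ otherwise. Then*
$$\inf_{R\in\mathcal R_K}\ \liminf_{\lambda\uparrow\Lambda}\ p_+\to1 .$$
2. *Suppose $N\le(1-\delta)K\log K/I(\alpha)$. There are policies in $\mathcal R_K$ under which*
$$\limsup_{\lambda\uparrow\Lambda}\ \sup_{\text{procedures}}\ p_+\to0 .$$

For mild slowdowns the threshold is about $2K\log K/(1-\alpha)^2$. The earlier bound requires about $32K^2\log K/(1-\alpha)^2$ samples.

The next result treats fixed $K$. Let $e_N$ be the value of $W_N$ for choosing among $H_1,\dots,H_K$ under zero-one loss.

**Theorem 3.** *For $K\ge4$ and $\alpha\in(0,1)$, every limit point of $-N^{-1}\log e_N$ lies between*

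$$-\log\left(1-\frac{(1-\sqrt\alpha)^2}{K-1+\alpha}\right)\quad\text{and}\quad-\log\left(1-\frac{(1-\sqrt\alpha)^2}{K-2+\alpha}\right).$$

*The lower value is guaranteed by sampling one action from each snapshot and reporting the least frequent server.*

Adding $H_0$ can only make the problem harder. The upper value therefore also limits any exponential bound on $1-p_+$ that holds throughout $\mathcal R_K$.

## 5. Concluding Remarks

If a policy is known only to be symmetric and maximally stable, then potential actions are asymptotically optimal for independent snapshots in heavy traffic. Assuming state space collapse does not help: by Lemma 6, our policy has the same heavy-traffic limit as JSQ.

The policy is a worst-case example. It tolerates very large differences between queues, and we have not estimated how close to one the load must be. Our lower bounds do not apply to a specific policy such as JSQ, or to closely spaced samples, where successive snapshots reveal individual departures.

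## Appendix A. Proofs

### A.1. Proof of Proposition 1

Balancing the crossings of queue $i$ between $n$ and $n+1$ gives $\rho\,\mathbb E[R_i(Q);Q_i=n]=p_i\mathbb P(Q_i=n+1)$. Summing over $n$ proves the first claim. The distance in the second claim is $\sum_i(\mathbb ER_i(Q)-p_i)_+\le(1-\rho)/\rho$. ∎

### A.2. Proof of Theorem 1

*Proof outline.* We work first at load one, with no boundary at zero. Step 1 builds a local rule that reveals only $(D,J)$. Step 2 embeds it in a symmetric policy. Steps 3–6 compute the stationary law of that policy, and Step 7 transfers the result to $\rho<1$.

*Preliminaries.* Enlarge $\Theta$ so that it is closed under permutations, and let $p_*$ be its smallest coordinate. There are two main parameters: a small $\theta$, chosen first, and a large $\tau$. Positive constants $c,C$ depend only on $\Theta$, while $c_\theta,C_\theta$ may also depend on $\theta$. In Steps 2–6, $o(1)$ refers to $\tau\to\infty$, and "with high probability" means with probability $1-o(1)$.

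For $q\in\mathbb R^K$ let $S(q)=\sum_iq_i$ and $q^\perp=q-S(q)\mathbf 1/K$. Let $\|q\|=|q^\perp|$ be the Euclidean distance to the diagonal, and let $q^\uparrow$ be the increasing rearrangement of $q^\perp$. Define

$$x(q)=-q^\uparrow_1,\qquad \psi(q)=2q^\uparrow_2-q^\uparrow_1-q^\uparrow_K,\qquad \mathcal O=\{\psi>0\}.$$

Then $x\le\|q\|\le Kx$, and in $\mathcal O$ the shortest queue is unique. Rank 1 means shortest, and ties in rank are broken uniformly.

The *saturated chain* $X$ lives on $\mathbb Z^K$. It jumps by $e_i$ at rate $R_i(X)$ and by $-e_i$ at rate $p_i$. Its total jump rate is 2, and its generator is $\mathcal L$. Under any policy, a prescribed sequence of $n$ departures occurs next, within unit time, with probability bounded below in terms of $n$ and $p_*$. We call this *forcing*.

If $f$ has bounded jumps and $\mathcal Lf\le-c$ on a set, Taylor expansion gives $\mathcal Le^{\gamma f}\le-(c\gamma/2)e^{\gamma f}$ there, for small $\gamma>0$. Hence, up to the exit time from that set,

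$$\mathbb P\big(f(X(t))\ge f(X(0))+n-ct/2\text{ for some }t\big)\le e^{-\gamma n}.\tag{1}$$

If the drift bound holds only where $f$ exceeds a constant, the same expansion bounds $\mathbb Ee^{\gamma f(X(t))}$ uniformly in $t$.

We use three drift computations, in which $\mu$ lists the service rates in rank order. Under JSQ, $\mathcal L\|q\|^2/2\le-\sum_ip_i(q_i-\min q)+C$, so

$$\mathcal L\|q\|\le-c\quad\text{when }\|q\|\ge C.\tag{2}$$

If the shortest queue is unique and receives no jobs, then

$$\mathcal Lx=\mu_1\ge p_*.\tag{3}$$

Finally, suppose the shortest queue is unique and rank $i$ is chosen with probability $r_i$. After one jump, $\psi$ is at most the linear expression computed with the old ranks. So $\mathcal L\psi\le2r_2-r_1-r_K+1-3\mu_2$, and

$$\mathcal L\psi\le-p_*\quad\text{under JSQ, and whenever }r_K\ge1-p_*/2.\tag{4}$$

#### Step 1. A local rule

**Lemma 1.** *For each small $\theta$ there are an integer $P$, a routing rule $R^\circ$ depending only on $q\bmod P$, and a kernel $\Gamma^\circ$ with the following property. For rates $\mu\in\Theta$, let $\nu_\mu$ be the stationary law of $X\bmod P$ under $R^\circ$, and let $v_\mu=\mathbb E_{\nu_\mu}R^\circ-\mu$. Then*

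$$d\big(\nu_\mu,\ G_\mu(\,\cdot\mid V=K)\Gamma^\circ\big)\le C\theta,\qquad |v_\mu|\le C\theta,\qquad s_\mu:=-v_{\mu,1}\ge c\theta .$$

**Proof.** Take a large integer $z_0$, and put $W=\lfloor z_0/\theta^2\rfloor$ and $B=W+\lceil4z_0/p_*\rceil$. Take a large multiple $M$ of $B$, and put $P=(K-1)M$. Let

$$f_j(w)=c_j\,w^{-2}\,\mathbb 1\{p_*z_0/2\le w\le W\},$$

where $c_1=1+\theta$ and $c_j=1$ for $j>1$.

Write $q_K=nM+z$ with $0\le z<M$. Let $j\in\{1,\dots,K-1\}$ be congruent to $n$ modulo $K-1$, and let $w=q_j\bmod B$. The rule $R^\circ$ is as follows.

- If $z=0$, route to $K$ with probability $M^{-3}f_j(w)$, and otherwise to $j$.
- If $0<z\le z_0$, route to $K$ when $1\le w\le W$, and otherwise to the lowest-indexed server other than $j$.
- If $z>z_0$, route to $K$.

*Attempts.* A jump from $z=0$ to $z=1$ starts an attempt, which succeeds if $q_K$ reaches $(n+1)M$ before $nM$. Server $j$ receives no jobs during an attempt. As $M\to\infty$, the success probability from the initial residue $w$ decreases to a limit $\varphi_j(w)$.

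Fix $r\in(0,\theta^{-2})$, take $w=\lfloor rz_0\rfloor$, and let $z_0\to\infty$. The condition $1\le w\le W$ persists for time $(1+o(1))rz_0/\mu_j$. Meanwhile $z$ is a random walk with upward rate 1 and downward rate $\mu_K$. It avoids zero with probability tending to $1-\mu_K$, and in that case reaches height $(1+o(1))z_0r/r_j$, where

$$r_j=\frac{\mu_j}{1-\mu_K}\in[p_*,1].$$

If $r>r_j$, the probability that it then returns to $z_0$ tends to zero. If $r<r_j$, then with probability tending to one it drains to zero within time $2z_0/p_*$. Indeed, server $j$ has at most $3z_0/p_*$ departures in that time, which is too few to restore $1\le w\le W$.

So $\varphi_j(\lfloor rz_0\rfloor)\to(1-\mu_K)\mathbb 1\{r>r_j\}$ for $r\ne r_j$. Since $\int_{r_j}^{\theta^{-2}}r^{-2}dr=1/r_j-\theta^2$, dominated convergence lets us fix $z_0$ so that

$$A_j:=\sum_wf_j(w)\varphi_j(w)=\frac{c_j(1-\mu_K)^2}{z_0\,\mu_j}\,\big(1+O(\theta^2)\big)\tag{5}$$

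for all $j$ and all $\mu\in\Theta$.

*The stationary law.* Now let $M\to\infty$. Let $\nu^j$ be the law modulo $P$ under which $q_K=jM-D$, with $\mathbb P(D=k)=(1-\mu_K)\mu_K^k$, and the other coordinates are independent and uniform.

From any state, $q_K$ reaches a multiple of $M$ in expected time $O(M)$. This is because it drifts upward when $z>z_0$, and can be forced down to $z=0$ otherwise. In the next $M^{5/2}$ time units, with probability tending to one, no attempt starts and the shortfall $D$ stays below $M-z_0$.

During this time $D$ is an $M/M/1$ queue of load $\mu_K$, and the routing does not depend on the other coordinates. Their departure counts are independent Poisson variables with standard deviations much larger than $P$, so they are asymptotically uniform modulo $P$. Thus from every initial state, the law at time $M^{5/2}$ is within $o(1)$ of a mixture of the $\nu^j$. Hence $\nu_\mu$ is within $o(1)$ of a mixture $\sum_jm_j\nu^j$.

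The stationary rate of passages from a multiple with label $j$ to the next multiple is therefore

$$M^{-3}\big(m_j(1-\mu_K)A_j/B+o(1)\big).$$

By gambler's ruin, passages to the previous multiple have rate $O(\mu_K^{M-z_0})$. The net flow around the cycle of labels is the same for all $j$. By (5), for large $M$ the weights $m_j$ are proportional to $\mu_j/c_j$, up to factors $1+O(\theta^2)$.

This proves the first claim, with $\Gamma^\circ$ setting $q_K=JM-D$ and drawing the other residues uniformly. Under $\nu^j$ a job goes to $K$ with probability $\mu_K+o(1)$, and to $j$ with probability $1-\mu_K+o(1)$. So $|v_\mu|\le C\theta$, and for large $M$,

$$v_{\mu,1}=(1-\mu_K)m_1-\mu_1+o(1)=-\theta\mu_1\Big(1-\frac{\mu_1}{1-\mu_K}\Big)+O(\theta^2)\le-c\theta .\qquad\blacksquare$$

#### Step 2. The policy

We first fix some geometry, depending only on $\Theta$, in the hyperplane $\{S=0\}$. Let $U$ be the open convex cone where $y_1<\dots<y_K$ and $\psi(y)>0$. Choose a sum-zero vector $\iota$ with $\iota_1=0$, $\iota_2<\dots<\iota_K$ and $|\iota|\le1/(2K)$. Put

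$$y^0=\Big(-1,\tfrac1{K-1},\dots,\tfrac1{K-1}\Big)+\iota\in U .$$

Let $F$ be the set of probability vectors whose first coordinate is zero and whose other coordinates are positive. Choose $u\in F$ with $u_K\ge1-p_*/2$, lying on no line through two points of $\Theta$. This is possible because each such line meets $F$ at most once. The velocities $d_\mu=u-\mu$, $\mu\in\Theta$, are then pairwise nonparallel.

Choose $u'\in F$ so that $u'-e_1$ is parallel to no $d_\mu$. For small $\Delta\in(0,1/4)$ and much smaller $t_0>0$, put $x_1=1+\Delta$, $x_2=1+2\Delta$, and

$$y^1=y^0+\Delta(u'-e_1),\qquad \mathrm{Out}_\mu=y^0+[0,2\Delta/\mu_1]\,d_\mu,\qquad \mathrm{In}_\mu=y^1+[-t_0,\Delta/\mu_1]\,d_\mu .$$

These segments lie in $U$ and end at $x=x_2$. The point $y^1$ has $x=x_1$ and lies on no $\mathrm{Out}_\mu$.

Join $y^0+t_0d_\mu$ to $y^1-t_0d_\mu$ by a *bridge* $\Sigma_\mu$, made of two segments that meet near the midpoint. Each leg has a direction $y$ close to $u'-e_1$. It is therefore a positive multiple of $r-\mu$, where $r=\mu+\mu_1y/|y_1|\in F$.

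We can make $\Sigma_\mu$ disjoint from $\Sigma_{\mu'}$, $\mathrm{Out}_{\mu'}$ and $\mathrm{In}_{\mu'}$ for all $\mu'\ne\mu$. Choose the bridges one at a time. The endpoints of $\Sigma_\mu$ lie on none of the sets to be avoided, so its breakpoint need only avoid finitely many two-dimensional planes. This is possible because $K-1\ge3$.

Fix $\eta>0$ smaller than one tenth of each of the following:

- the distances between the sets just made disjoint;
- the distances from $y^1$ to the bridges and to the segments $\mathrm{Out}_\mu$;
- the distances from all these paths to $\partial U$;
- the distances from the bridges and from $y^1$ to $\{x=1\}\cup\{x=x_2\}$.

Put $\ell=\sqrt\theta$. Define the *private zones* $Z_\mu$ and the *main zone* $\mathcal M$ by

$$Z_\mu=\{q:\operatorname{dist}(q^\perp/\tau,\Sigma_\mu)\le\eta\},\qquad \mathcal M=\{q:x(q)\ge x_1\tau,\ \tilde x(q)\le(x_1+\ell)\tau\},$$

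where

$$\tilde x(q)=x(q)+\tfrac{p_*}4\big(|q^\uparrow-\tau y^1|-\eta\tau\big)_+ .$$

For small $\theta$, every $q\in\mathcal M$ has $|q^\uparrow-\tau y^1|\le2\eta\tau$. So the zones are disjoint, contain no ties, and lie in $\mathcal O\cap\{\tau<x<(x_2-\eta)\tau\}$.

The policy $R$ is defined as follows.

- **(R1)** Outside $\mathcal O$, and wherever $x\ge3\tau$, use JSQ.
- **(R2)** In $\mathcal O\cap\{x<\tau\}$, choose the lowest rank $i\ge2$ that minimizes $E_i(q)$, where $E(q)=q^\uparrow-x(q)y^0$.
- **(R3)** In $\mathcal M$, apply $R^\circ$ to the sorted queue lengths.
- **(R4)** In $Z_\mu$, use a rule chosen in Steps 5 and 6, which never chooses rank 1. Extend it to the permuted copies of $Z_\mu$ by symmetry.
- **(R5)** Everywhere else, choose rank $i$ with probability $u_i$.

The policy is symmetric, and all its rules will be invariant under translation by $P\mathbf 1$. We view $X$ on the quotient $\mathcal S=\mathbb Z^K/(P\mathbf 1)\mathbb Z$, where departures alone make it irreducible.

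Let $\Phi(q)$ be the expected occupation measure of $X$, started at $q$, until its first jump into the diagonal. We write $|m|$ for the total mass of the absolute value of a signed measure $m$. In identities between measures, $O(\tau)$ denotes a term of mass at most $C\tau+o(\tau)$, with $C$ independent of $\theta$. The estimates of Steps 3 and 4 are uniform in the choice of (R4).

#### Step 3. Returning to the diagonal

**Lemma 2.** *(a) Let $q\notin\mathcal O$ and $L\ge C$. Let $T$ be the first time that $X\in\mathcal O$ or $\|X\|\le L$. Then $\mathbb ET\le C\|q\|$, and for constants $\gamma,\gamma'>0$,*

$$\mathbb P(X(T)\in\mathcal O)\le e^{-\gamma}\big(e^{\gamma\psi(q)}+e^{-\gamma'(L-1)}\big).$$

*Moreover, $X$ reaches the diagonal before $\mathcal O$ with probability at least $c$.*

*(b) For large $\tau$ and all $q$, $|\Phi(q)|\le C_\theta(\tau+\|q\|)$.*

**Proof.** (a) The bound on $\mathbb ET$ follows from (2). If the shortest queue is unique, (4) gives $\mathcal Le^{\gamma\psi}\le0$. Otherwise $\psi\le-c\|q\|$, so $\mathcal Le^{\gamma\psi}\le Ce^{-c\gamma\|q\|}$. By (2) and concavity,

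$$\mathcal L\big(-e^{-\gamma'\|q\|}\big)\le-c\gamma'e^{-\gamma'\|q\|}.$$

For small $\gamma'$ and large $L$, the function $e^{\gamma\psi}-e^{-\gamma'\|q\|}$ therefore defines a bounded supermartingale up to $T$. Since $\psi\ge1$ at lattice points of $\mathcal O$, optional stopping gives the stated bound.

For a large fixed $L$ this bound is at most $1-c$. From a state outside $\mathcal O$ with $\|q\|\le L$, force the second shortest queue down to the shortest, and then force down the others. This path reaches the diagonal and avoids $\mathcal O$.

(b) We claim that from any state of $\mathcal O\cap\{x<3\tau\}$, the chain leaves $\mathcal O$ within time $C_\theta\tau$ with probability at least $c_\theta$. Let $\mathcal B=\{\tilde x>(x_1+\ell)\tau\}$. Follow the four stages below, skipping those that do not apply and stopping if the chain leaves $\mathcal O$.

1. Outside $\mathcal M\cup\mathcal B$ we have $x<x_1\tau$. By (3), the chain enters $\mathcal M\cup\mathcal B$ in expected time at most $C\tau$.
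2. In $\mathcal M$, force $n$ departures at rank 1. This raises $x$ by at least $n/2$. Under $R^\circ$ the quantity $S/K-q_1$ has almost sure speed $s_\mu>0$ from every residue. So for large $n=n(\theta)$, with probability at least $1/2$, $x$ never falls by $n/2$ and the chain enters $\mathcal B$ within time $C_\theta\tau$.
3. In $\mathcal B\cap\{x<3\tau\}$ we have $\mathcal Lx\ge p_*$ and $\mathcal L\tilde x\ge p_*/2$. Force $n$ more departures at rank 1, each raising $\tilde x$ by at least $1/2$. By (1), with probability at least $1/2$ the chain stays in $\mathcal B$ and reaches $x\ge x_2\tau$ within time $C\tau$.
4. By (1) and (3), each attempted descent of $x$ from $x_2\tau$ to $(x_2-\eta/2)\tau$ inside $\mathcal O$ succeeds with probability at most $e^{-c\tau}$. With high probability none succeeds within time $C_\theta\tau$. Only (R1) and (R5) apply above that level. By (1) and (4), with high probability the chain leaves $\mathcal O$ within time $C(\psi+\tau)$, where $\psi$ is evaluated at the start of this stage.

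This proves the claim. Together with (a), it shows that from any state with $x<3\tau$ the diagonal is reached within time $C_\theta\tau$ with probability at least $c_\theta$. By (2), the set $\{x<3\tau\}$ is reached from any $q$ in expected time at most $C\|q\|$. Repeating the trial proves (b). ∎

#### Step 4. Leaving the diagonal

Say that the chain is *launched in order $\sigma$* if it reaches $\{x\ge\tau\}$ before jumping into the diagonal, and does so with $|X^\perp-\tau\sigma y^0|\le\tau^{1/3}$. Let $b_\sigma(q)$ be the probability of this event from $q$. It depends only on (R1) and (R2), and it is the same for all diagonal states. Fix a lattice point $q^0$ whose projection is within $C$ of $(\tau+\tau^{1/3})y^0$.

**Lemma 3.** *For large $\tau$ we have $b_\sigma(0)\ge c$ for all $\sigma$. If $L=L(\tau)\to\infty$ slowly enough, then uniformly over $\|q\|\le L$,*

$$\Phi(q)=\sum_\sigma b_\sigma(q)\,\Phi(\sigma q^0)+O(\tau).$$

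**Proof.** Consider the chain that uses JSQ outside $\mathcal O$ and (R2) throughout $\mathcal O$. It does not depend on $\theta$ or $\tau$, and it agrees with $X$ until $x\ge\tau$.

The vector $E$ has first coordinate zero and sum zero. Since $y^0$ is increasing, re-sorting after a jump can only reduce $|E|$. So if (R2) chooses rank $i$, then

$$\tfrac12\mathcal L|E|^2\le\langle E,\,e_i-\mu-\mu_1y^0\rangle+C\le\mu_1\big(\min_kE_k+|\iota||E|\big)+C\le-\frac{p_*}{2K}|E|+C .$$

Thus $|E|$ has bounded exponential moments for as long as the chain stays in $\mathcal O$.

By Lemma 2(a) and Lévy's zero-one law, almost surely the chain either hits the diagonal or eventually stays in $\mathcal O$. In the second case (3) gives $\lim x(X(t))/t\ge p_*$, and Borel–Cantelli gives $|E(X(t))|=O(\log t)$. So from any fixed $q$, with high probability, $X$ hits the diagonal or is launched by time $2\tau/p_*$. There are finitely many states with $\|q\|\le L$ up to translation, so the statement is uniform when $L\to\infty$ slowly. By Lemma 2(b), the exceptional event contributes mass $o(\tau)$.

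For the lower bound, start within $C$ of $n\sigma y^0$ and fix a small $c'>0$. For a large constant $n$, the same estimates show that with probability at least $1/2$,

$$x(X(t))\ge\frac{n+p_*t}{2}\quad\text{and}\quad|E(X(t))|\le c'(n+t)\qquad\text{for all }t.$$

This keeps $X^\perp$ in $\sigma U$. A translate of the starting point can be forced from $0$ with no departure from server $\sigma(K)$, and hence without revisiting the diagonal. So $b_\sigma(0)\ge c$.

It remains to show that $|\Phi(q')-\Phi(\sigma q^0)|=o(\tau)$ for every launch point $q'$ of order $\sigma$. By (3), with high probability the chain from $q'$ reaches $x\ge\tau+\tau^{1/3}$ within time $C\tau^{1/3}$. It is then within $O(\tau^{1/3})$ of $\sigma q^0$ in $\mathcal S$.

From either point, with high probability only (R5) is used, in the order $\sigma$, for the next $\tau^{3/4}$ time units. Under that rule the departure counts are independent Poisson variables, independent of the arrivals, with standard deviations of order $\tau^{3/8}$. Since $3/8>1/3$, the two resulting laws are at distance $o(1)$. Lemma 2(b) completes the proof. ∎

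#### Step 5. Crossing the main zone

We specify (R4) through a control that has memory, and then remove the memory by the following standard device.

**Lemma 4.** *Run the saturated system from $q^0$ under a history-dependent randomized routing, up to a stopping time of finite mean. Let $m(q)$ be the expected time spent at $q$, let $m_i(q)$ be the expected number of jobs routed to $i$ from $q$, and let $e$ be the terminal law. Suppose $R_i(q)=m_i(q)/m(q)$ wherever $m(q)>0$. Then the chain under $R$ has a randomized stopping time with occupation measure $m$ and terminal law $e$.*

**Proof.** The expected number of visits to $q$ is $g(q)=2m(q)+e(q)$. Stop the chain under $R$, on each visit to $q$, with probability $e(q)/g(q)$. Let $\mathsf T$ be the resulting substochastic jump matrix. Counting entrances in the original process gives $g=\delta_{q^0}+g\mathsf T$.

The visit measure $g'$ of the stopped chain is the minimal nonnegative solution of this equation. So $g-g'$ is a finite invariant measure for $\mathsf T$, and it is carried by closed classes in which no stopping occurs. Summing the equation over such a class shows that the original process neither starts in it nor enters it. Hence $g=g'$, which gives both conclusions. ∎

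**Lemma 5.** *There is a kernel $\Gamma^1$ from residues modulo $P$ to $\mathcal S$ with the following property. For each $a\in[0,1]^\Theta$ one can choose (R4) so that, under each $\mu\in\Theta$,*

$$\Phi(q^0)=a_\mu\frac{\ell\tau}{s_\mu}\chi_\mu+\sum_\sigma T_{\mu,\sigma}(a_\mu)\,\Phi(\sigma q^0)+O(\tau),$$

*uniformly in $a$. Here $|\chi_\mu-\nu_\mu\Gamma^1|\le C\ell$, and the $T_{\mu,\sigma}$ are nonnegative affine functions with $\sum_\sigma T_{\mu,\sigma}\le1-c$.*

**Proof.** Call $\{x_1\tau\le x\le(x_1+\ell)\tau\}$ the *slab*. Fix a constant $\eta'\in(0,\eta)$ such that, for small $\theta$, points of the slab within $\eta'\tau$ of any $\tau\,\mathrm{In}_\mu$ are within $\eta\tau$ of $\tau y^1$. Such points lie in $\mathcal M$.

Let $\mathbb L=\{\xi\in P\mathbb Z^K:\xi_1=0,\ S(\xi)=0\}$. The random offset is

$$\xi=P\sum_{i=2}^{K-1}n_i(e_i-e_K)\in\mathbb L,$$

where the $n_i$ are independent and uniform on $\{0,\dots,\lfloor c_0\tau/P\rfloor\}$.

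*The control for $\mu$.* Start at $q^0$ and toss a coin with heads probability $a_\mu$.

- On tails, route by $u$.
- On heads, draw $\xi$ and route by $u$ for time $t_0\tau$. Next use the two vectors of $F$ that trace the legs of $\tau\Sigma_\mu$, for the corresponding deterministic times. During these two legs, divert jobs meant for server $K$ until each server $i\in\{2,\dots,K-1\}$ has received $\xi_i$ of them. Afterwards use $R^\circ$ in $\mathcal M$ and $u$ elsewhere.

In both cases, follow (R1) and (R5) once $x$ has reached $x_2\tau$, and stop when $\psi\le-\sqrt\tau$. Take $c_0$ small enough that $|\xi|\le\eta'\tau/2$, and that the diversion needs at most half of the expected number of available jobs.

Abort the run if it hits the diagonal, or enters a private zone or permuted copy other than $Z_\mu$ itself. Also abort if, outside $Z_\mu$, the control would disagree with $R$, or if the time reaches a sufficiently large $C_\theta\tau$.

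Define (R4) on $Z_\mu$ by the ratios in Lemma 4, using $u$ where $m=0$. Outside $Z_\mu$ those ratios already agree with $R$. The zones are disjoint, so Lemma 4 applies to all $\mu\in\Theta$ with one and the same policy. We may therefore compute with the control.

*The path.* On tails, the law of large numbers shows that $X^\perp/\tau$ follows $\mathrm{Out}_\mu$. In both cases, (1) shows that with high probability $x$ does not fall below $\tau$ at the start.

On heads, let $Y$ be the process with fixed server labels and no diversion, which after the bridge uses $R^\circ$ in the slab and $u$ off it. For $Y$ we take $x=S/K-q_1$. This process is independent of $\xi$. After scaling, it follows the first part of $\mathrm{Out}_\mu$, then $\Sigma_\mu$, and then $\mathrm{In}_\mu$ as far as $y^1$.

At either face of the slab, $Y$ has positive speed on both sides. By forcing, as in Lemma 2(b), each forward crossing is the last with probability at least $c_\theta$. Near a face the dynamics do not depend on $\tau$, apart from finitely many translations. Hence the time between the first and last crossings of each face is tight.

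Between the faces, $Y$ has velocity $v_\mu$ and $x$ has speed $s_\mu$. The crossing takes time $(1+o(1))\ell\tau/s_\mu$. Since $|v_\mu|/s_\mu\le C$, with high probability $Y^\perp$ stays within $C\ell\tau$ of $\tau y^1$ during the crossing. Afterwards it moves parallel to $\mathrm{In}_\mu$.

Adding $\xi$ changes neither the residues nor $x$. So for small $\theta$, with high probability, $X^\perp$ stays within $\eta'\tau$ of the planned path, and

$$X=Y+\xi\quad\text{from the end of the bridge until }x\ge x_2\tau .$$

On either outcome of the coin, stage 4 of Lemma 2(b) then takes the chain out of $\mathcal O$ within time $C\tau$. At that point the gap above the shortest queue is at least $c\tau$. By (4), $\psi$ reaches $-\sqrt\tau$ in further time $O(\sqrt\tau)$.

Thus with high probability the run is not aborted, spends time at most $C\tau$ outside the crossing, and ends in $\{\psi\le-\sqrt\tau,\ \|q\|\le C\tau\}$. By the time cap and Lemma 2(b), the exceptional runs contribute mass $o(\tau)$.

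*The occupation measure of the crossing.* Call $(q\bmod P,\ S(q)/K-q_1)$ the *class* of $q$. Each class is a single coset of $\mathbb L$ in $\mathcal S$. Indeed, if $q$ and $q'$ have the same class, we can subtract a multiple of $P\mathbf 1$ to make $q_1=q'_1$, and then $q-q'\in\mathbb L$.

From the first time $x\ge x_1\tau+\sqrt\tau$ until it reaches the upper face, $Y$ agrees with high probability with a chain that always uses $R^\circ$. Fix a residue $\omega$. At successive visits of that chain to $\omega$, the values of $Kx$ form a random walk with steps in $P\mathbb Z$ and mean step $Ks_\mu/(2\nu_\mu(\omega))$. Its span is exactly $P$, because $P$ consecutive departures from server 2 give the step $-P$.

The renewal theorem (Feller 1971, Section XI.9) states that a lattice random walk with finite positive mean visits a distant forward lattice point, on average, a number of times tending to the span divided by the mean. Each visit here has mean duration $1/2$. So the expected time in a class $(\omega,x)$ far ahead of the starting point tends to

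$$\frac{\nu_\mu(\omega)\,P}{Ks_\mu}.$$

For each $\omega$, the slab contains $K\ell\tau/P+O(1)$ possible values of $x$. These times add up to $(1+o(1))\ell\tau/s_\mu$, which is the duration of the crossing. Hence, up to mass $o(\tau)$, the occupation measure of the classes is $\ell\tau/s_\mu$ times the law in which $\omega\sim\nu_\mu$ and $x$ is uniform among its possible values.

In each class of the slab, fix a point $q(\omega,x)$ whose projection is within $C\ell\tau$ of $\tau y^1$. Let $\Gamma^1$ take $\omega$, choose $x$ uniformly, and output $q(\omega,x)+\xi$. This kernel does not depend on $\mu$.

During the crossing, $Y-q(\omega,x)$ is with high probability a vector of $\mathbb L$ of length at most $C\ell\tau$, and it is independent of $\xi$. Translation by such a vector changes the law of $\xi$ by at most $C\ell$. This gives the first term of the lemma and the bound on $\chi_\mu$.

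*After the run.* Take $L$ as in Lemma 3. By Lemma 2(a), from $\{\psi\le-\sqrt\tau,\ \|q\|\le C\tau\}$ the chain reaches $\|q\|\le L$ before $\mathcal O$ with high probability, and this stage takes expected time at most $C\tau$. Now apply Lemma 3.

Let $T_{\mu,\sigma}$ be the probability of ending the run in that set, making this descent, and then being launched in order $\sigma$. The terminal law is affine in $a_\mu$, and the later motion uses only (R1) and (R2). So $T_{\mu,\sigma}$ is affine in $a_\mu$. A launch requires entering $\mathcal O$, so Lemma 2(a) gives $\sum_\sigma T_{\mu,\sigma}\le1-c$. ∎

#### Step 6. Making all orders equally likely

Fix the true rates $p\in\Theta$. In order $\sigma$, the rates listed by rank are $\mu=\sigma^{-1}p$. By symmetry, Lemma 5 gives a linear system for the measures $\Phi(\sigma q^0)$. Its matrix $T$ is nonnegative, with row sums at most $1-c$. Solving it and applying Lemma 3 gives, for every diagonal state $o$,

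$$\Phi(o)=\sum_\sigma\mathcal N_\mu(a)\,a_\mu\frac{\ell\tau}{s_\mu}\,\sigma\chi_\mu+O(\tau),\qquad\mu=\sigma^{-1}p .$$

Here $\mathcal N_\mu(a)$ is the $\sigma$ entry of $b(0)(\mathrm{Id}-T)^{-1}$. By symmetry it depends on $(p,\sigma)$ only through $\mu$. It is continuous in $a$ and lies in $[c,C]$.

Since $s_\mu\le C\theta$, for a small constant $\kappa>0$ depending only on $\Theta$, the map

$$a\mapsto\left(\frac{\kappa\,s_\mu}{\theta\,\mathcal N_\mu(a)}\right)_{\mu\in\Theta}$$

sends $[0,1]^\Theta$ continuously into itself. By Brouwer's theorem it has a fixed point. Choosing this $a$ completes the definition of $R$, and gives

$$\Phi(o)=\frac{\kappa\ell\tau}{\theta}\sum_\sigma\sigma\chi_{\sigma^{-1}p}+O(\tau).\tag{6}$$

Define a kernel $\Gamma$ as follows. Given $(V,D,J)$, choose $\sigma$ uniformly subject to $\sigma(K)=V$. Apply $\Gamma^\circ\Gamma^1$ to $(D,\sigma^{-1}(J))$, and permute the result by $\sigma$. Under $G_p$ the permutation $\sigma$ is uniform, and given $\sigma$ the pair $(D,\sigma^{-1}(J))$ has law $G_{\sigma^{-1}p}(\,\cdot\mid V=K)$.

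The stationary law $\bar\nu_p$ of $X$ on $\mathcal S$ is proportional to a mixture of the measures $\Phi(o)$. So (6) and Lemmas 1 and 5 give

$$d(\bar\nu_p,\,G_p\Gamma)\le C\big(\theta+\ell+\theta/\ell\big)+o(1)\le C\sqrt\theta+o(1).\tag{7}$$

Fix $\theta$, and then $\tau$, so that the right side is at most $\varepsilon$ for all $p\in\Theta$.

#### Step 7. Transfer to heavy traffic

Identify $q\in\mathbb Z^K$ with the pair consisting of its image in $\mathcal S$ and its *level* $\lfloor S(q)/(KP)\rfloor$. Let $Z$ be geometric, with $\mathbb P(Z=n)=(1-\rho)\rho^n$, and let $g_\rho$ be the law of $\lfloor Z/(KP)\rfloor$. In this step, constants may depend on the policy and on $p$.

**Lemma 6.** *Let $R$ be invariant under translation by $P\mathbf 1$, and equal to JSQ when $\|q\|$ is large. Then $R$ is maximally stable on $\mathbb Z_+^K$. As $\rho\uparrow1$, $\|Q\|$ is tight, the laws of $S(Q)$ and $Z$ are at vanishing distance, and*

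$$d(\pi_{p,\rho},\ \bar\nu_p\otimes g_\rho)\to0 .$$

**Proof.** Every job joins a queue within $C$ of the shortest. So the drift of $\frac12\sum_iq_i^2$ is at most $-(1-\rho)\sum_ip_iq_i+C$. A long run of arrivals makes all queues large, and departures then lead to any given state. The chain is therefore irreducible, and Foster's criterion gives positive recurrence.

For $\rho$ near one, (2) remains valid at large $\|q\|$. Lowering the arrival rate adds at most $(1-\rho)x$ to the drift of $\|q\|^2/2$. Suppressing departures at empty queues only reduces that drift, since $q_i^\perp\le0$ there. Hence $\mathbb Ee^{\gamma\|Q\|}\le C$ uniformly in $\rho$ near one.

Let $\epsilon_n=\mathbb E\big[\sum_ip_i\mathbb 1\{Q_i=0\};\,S=n\big]$. Balancing the crossings of $S$ gives

$$\mathbb P(S=n)=\rho\,\mathbb P(S=n-1)+\epsilon_n .$$

So $S$ has the law of $Z+Z'$, where $Z'$ is independent of $Z$ and $\mathbb P(Z'=n)=\epsilon_n/(1-\rho)$. An empty queue forces $\|Q\|\ge S/K$, so $\mathbb P(Z'\ge n)\le Ce^{-\gamma n/K}/(1-\rho)$. Thus $(1-\rho)Z'\to0$ in probability, which proves the claim about $S$. It also follows that $\min_iQ_i\to\infty$ in probability.

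Let $\mathsf P^t$ be the semigroup of the saturated chain on $\mathbb Z^K$, and let $\tilde\pi=\bar\nu_p\otimes g_\rho$. For fixed $t$, as $\rho\uparrow1$,

$$d(\pi_{p,\rho}\mathsf P^t,\pi_{p,\rho})\to0,\qquad d(\tilde\pi\mathsf P^t,\tilde\pi)\to0 .\tag{8}$$

The first limit holds because the true and saturated chains can be coupled to agree up to time $t$ with probability tending to one. The second holds because $\bar\nu_p$ is stationary on $\mathcal S$, and $g_\rho$ is asymptotically invariant under each fixed shift.

The saturated chain is irreducible on $\mathbb Z^K$, by the argument above. It is also recurrent. Indeed, it is positive recurrent on $\mathcal S$ by (2), and between visits to one state of $\mathcal S$ the martingale $S$ makes independent, identically distributed, integrable steps of mean zero.

Orey's theorem (Orey 1962) states that, for an irreducible, aperiodic, recurrent chain, the laws from any two initial states merge in total variation. Apply it to $\mathsf P^1$. The level marginals of $\pi_{p,\rho}$ and $\tilde\pi$ are at distance $o(1)$, and their marginals on $\mathcal S$ are tight. By translation invariance,

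$$\lim_{t\to\infty}\ \limsup_{\rho\uparrow1}\ d(\pi_{p,\rho}\mathsf P^t,\tilde\pi\mathsf P^t)=0 .$$

Together with (8), this proves the lemma. ∎

Finally, let $\Gamma_\rho$ apply $\Gamma$ and draw an independent level from $g_\rho$, replacing any output outside $\mathbb Z_+^K$ by $0$. Lemma 6 and (7) prove Theorem 1. ∎

### A.3. Proof of Corollary 1

The upper bound follows from Proposition 1, by drawing one label from each $R(Q^n)$.

For the lower bound, use the policy of Theorem 1. In the limit, $N$ snapshots can be simulated within distance $N\varepsilon$ from $N$ copies of the departure experiment. These copies use $N+\sum_nD_n$ draws from $p$, and

$$\mathbb ED=\frac1K\sum_i\frac{p_i}{1-p_i}\le\frac1{K(1-p^*)} .$$

By Markov's inequality, $N+m$ draws suffice except with probability $N/(mK(1-p^*))$. Any procedure based on snapshots thus yields one based on $N+m$ draws, whose risk is larger by at most this probability plus $N\varepsilon$. Let $\varepsilon\to0$. ∎

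### A.4. Proof of Theorem 2

*Part 1.* Put $\alpha'=(\alpha+\beta)/2$. For large $K$ and $\lambda$ near $\Lambda$, Proposition 1 shows that a slow server has mean potential action at most $\alpha/\lambda\le\alpha'/K$. By symmetry, every healthy server has mean at least $1/K$ under every hypothesis. The multiplicative Chernoff bounds for independent variables in $[0,1]$ give

$$1-p_+\le K\exp\Big(-\frac NKI(\beta)\Big)+\exp\Big(-\frac NK\,\alpha'I(\beta/\alpha')\Big),$$

and both terms tend to zero.

*Part 2.* We may discard $H_0$ and take $N=\lfloor(1-\delta)K\log K/I(\alpha)\rfloor$. Let $p^k$ be the normalized rate vector under $H_k$. Apply Corollary 1 with $m=K$. Its correction term tends to zero, so it suffices to show that $r_n\to1$ for $n=N+K$.

Let $Y_k$ count the occurrences of label $k$ among $n$ draws. The likelihood ratio of $H_k$ against uniform draws is $\mathsf L_k=\alpha^{Y_k}(K/\Lambda)^n$. Under $H_k$ we have $KY_k/n\to\alpha$ in probability, so

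$$\frac{\log\mathsf L_k}{\log K}\to\frac{1-\delta}{I(\alpha)}\,(\alpha\log\alpha+1-\alpha)=1-\delta .$$

Put $t=K^{1-\delta/2}$. Any decision $\hat k$ satisfies

$$\mathbb P_k(\hat k=k)\le\mathbb P_k(\mathsf L_k>t)+t\,\mathbb P_{\rm unif}(\hat k=k).$$

Averaging over $k$ bounds the smallest success probability by $\mathbb P_1(\mathsf L_1>t)+t/K$, which tends to zero. ∎

### A.5. Proof of Theorem 3

Let $b_i=\sqrt{p_i^1p_i^2}$ and $b=\sum_ib_i=1-(1-\sqrt\alpha)^2/\Lambda$. Given $N$ draws from $p^1$, the least frequent label is wrong with probability at most

$$(K-1)\,\mathbb P(Y_1\ge Y_2)\le(K-1)\,\mathbb E\,\alpha^{(Y_2-Y_1)/2}=(K-1)b^N .$$

With Proposition 1, this gives the lower value.

For the upper value, fix $N$ and let $\varepsilon\to0$ in Theorem 1. Then $e_N$ is at least the Bayes error, under equal priors, for testing $G_{p^1}^{\otimes N}$ against $G_{p^2}^{\otimes N}$. By Chernoff (1952), that error has exponent

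$$-\log\min_{0\le s\le1}\sum G_{p^1}^{\,s}G_{p^2}^{\,1-s}.$$

The sum is convex in $s$, and exchanging servers 1 and 2 shows that it is symmetric about $s=1/2$. So the minimum equals

$$\frac1K\sum_i\frac{b-b_i}{1-b_i}=1-\frac{1-b}K\sum_i\frac1{1-b_i}\ \ge\ 1-\frac{(1-\sqrt\alpha)^2}{\Lambda-1},$$

where we used $b_i\le1/\Lambda$. This gives the upper value. ∎
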